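\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\mD}{\mathrm{D}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\mA}{\mathrm{A}}
\newcommand{\mM}{\mathrm{M}}
\newcommand{\pold}{p_{\mathrm{old}}}

\begin{document}

\title{\bf Faster at Every Target:\\ Exact Conditions for Ranking Darwinian, Lamarckian, and Agent-Directed Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Lo and Zhao (2026) proved that, when inherited learning is strong enough, agent-directed evolution reaches a regret target sooner on average than Lamarckian evolution, which in turn is faster than Darwinian evolution. Their theorem covers only targets below an unspecified level. We determine exactly when the ranking holds at every target and every level of search. Two conditions are together necessary and sufficient: their condition on learning, now with equality allowed, and an explicit upper bound on the initial share of adapted individuals. Below this bound, search never delays adaptation on any history. Above it, there are arbitrarily strict targets at which weak search is never faster than learning alone and is strictly slower on average. When adapted individuals start as a minority, either learning mechanism beats Darwinian evolution at every target if and only if its long-run rate is at least the Darwinian rate. We also find the exact condition for the ranking to hold on every history, and show that expected log population sizes are always ranked.
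\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that the probability that an action succeeds rises from 40 to 60 percent, and that one individual in ten thousand is already suited to the new environment. In simulations by \citet{LZ}, natural selection alone needs about 145 generations to remove 99 percent of the resulting loss in growth. Inherited learning needs 22, and learning combined with search needs about six. They call these mechanisms Darwinian ($\mD$), Lamarckian ($\mL$), and agent-directed ($\mA$), and use the last as a model of self-improving artificial intelligence (AI).

Their main comparison, Theorem~4, establishes this order in a limit. Let $\tau^{\mM}$ be the time that mechanism $\mM$ takes to cut the loss to a fraction $\varepsilon$ of its initial value. Let $\lambda$ measure the effectiveness of learning, and let $\Delta$ be the growth advantage of adapted individuals. If $\lambda>1-e^{-\Delta}$, then $\E\tau^{\mA}<\E\tau^{\mL}<\E\tau^{\mD}$ for all $\varepsilon$ below some $\bar\varepsilon$. The level $\bar\varepsilon$ is not identified, and it may depend on every parameter of the model.

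Is this restriction needed? Long-run rates do not answer the question. An improvement in a lineage's behavior also weakens selection against that lineage, and over a finite horizon selection can be much faster than its average rate. We answer it within the same model.

We begin by comparing each learning mechanism with selection alone. If the initial share $q_0$ of adapted individuals is at most one half, then $\mL$ or $\mA$ is strictly faster than $\mD$ on average at every target exactly when its long-run rate is at least that of $\mD$ (Theorem~\ref{thm:selection}). We then compare search with learning alone. Here the answer turns on an explicit critical share $\bar q$. Search never causes a delay if $q_0\le\bar q$, and it can reverse the order if $q_0>\bar q$ (Theorem~\ref{thm:search}).

Our main result, Theorem~\ref{thm:main}, treats the three mechanisms together. For every $q_0\in(0,1)$, the ranking
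\[
\E\tau^{\mA}\le\E\tau^{\mL}<\E\tau^{\mD}
\]
holds for all $\varepsilon\in(0,1)$ and all search parameters if and only if
\[
\lambda\ge1-e^{-\Delta}\qquad\text{and}\qquad q_0\le\bar q .
\]
The same theorem extends the asymptotic ranking to the boundary $\lambda=1-e^{-\Delta}$ and characterizes when the order holds on every history.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} recalls the model. Sections~\ref{sec:selection} and~\ref{sec:search} contain the two pairwise comparisons, and Section~\ref{sec:three} the main theorem. Section~\ref{sec:safety} draws an implication for AI safety, and Section~\ref{sec:conclusion} records what remains open. All proofs appear in Appendix~\ref{app:proofs}.

\section{Related Literature}\label{sec:lit}

Three bodies of work supply the model, the intuition, and the tools.

\paragraph{Growth Regret and the Speed of Adaptation.}
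The population model is due to \citet{BL} and is closely related to the betting model of \citet{Kelly}. The three mechanisms, the measures of speed, and the asymptotic ranking are due to \citet{LZ}, whose Theorem~4 is the strongest ranking that we know of in this model. Selection here has the form of Bayesian updating \citep{Harper,Shalizi}. The mixture representation behind Proposition~\ref{prop:size} is standard in that setting.

\paragraph{The Interaction of Learning and Selection.}
Learning can guide evolution \citep{HN}, but it can also conceal differences in fitness, which \citet{Mayley} called the hiding effect. \citet{PSK} give a criterion for whether plasticity speeds or slows the response to directional selection. The reversal in Theorem~\ref{thm:search} is a hiding effect. What we add is the exact point at which it can outweigh the direct benefit of an inherited improvement. In other models, \citet{NK} quantify acceleration by learning in a random environment, and \citet{BLD} rank the asymptotic runtimes of Darwinian, Lamarckian, and Baldwinian algorithms on a benchmark problem.

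\paragraph{First Passage and Overshoot.}
Wald's identity expresses a mean passage time through the distance to a boundary and the overshoot beyond it \citep{Wald}. General overshoot bounds, such as that of \citet{Lorden}, leave an additive error that matters for nearby targets. We remove it by running the mechanisms on a common history until one has a sufficient lead. For random search gains we use the class of distributions that are new better than used in expectation \citep{BP} and the associated Laplace transform bound \citep{Klefsjo}.

\section{The Framework}\label{sec:model}

Everything in this section is taken from \citet{LZ}. Section~\ref{ssec:mech} describes the dynamics, and Section~\ref{ssec:time} states the results of theirs that we use.

\subsection{Population and mechanisms}\label{ssec:mech}

The environmental states $X_1,X_2,\ldots$ are independent. Each equals $\alpha$ with probability $p\in(0,1)$ and $\beta$ otherwise. In a lineage with behavior $f\in(0,1)$, a fraction $f$ takes the action that succeeds in state $\alpha$. The lineage is multiplied by $mf$ in state $\alpha$ and by $m(1-f)$ in state $\beta$, where $m>0$. Expected log growth is largest at $f=p$, and the shortfall is the \emph{growth regret}
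\[
\mathcal R_p(f)=p\log\frac pf+(1-p)\log\frac{1-p}{1-f}.
\]

Before time $0$, state $\alpha$ had probability $\pold\in(0,1)$, with $\pold\ne p$. After relabeling the states and actions if necessary, we may assume that $p>\pold$. Put
\[
y\equiv1-\frac{\pold}{p}\in(0,1),\qquad \Delta\equiv\mathcal R_p(\pold).
\]
The population has two lineages. The adapted one has behavior $p$ and share $q_t$, with $q_0\in(0,1)$. The other has behavior $f_t$, with $f_0=\pold$. The average behavior is $\bar f_t=q_tp+(1-q_t)f_t$, and selection gives
\[
q_{t+1}=q_t\,\frac{p}{\bar f_t}\quad\text{if }X_{t+1}=\alpha,
\qquad
q_{t+1}=q_t\,\frac{1-p}{1-\bar f_t}\quad\text{if }X_{t+1}=\beta.
\]

Let $\lambda\in(0,1)$, $r\equiv1-\lambda$, and $\ell\equiv-\log r$. Behavior follows $f_t-p=e^{-\eta_t}(f_{t-1}-p)$, where the gain is
\begin{equation}\label{eq:eta}
\eta_t=\begin{cases}
0 &\text{under Mechanism }\mD,\\
\ell &\text{under Mechanism }\mL,\\
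\ell-\log(1-\rho U_t^*) &\text{under Mechanism }\mA.
\end{cases}
\end{equation}
Here $\rho\in(0,1]$ is the reach of a variant, and $U_t^*$ is the largest of $n\ge1$ independent uniform draws on $(0,1)$. Draws are independent across generations and independent of the states. A \emph{history} is a realization of all states and draws.

\subsection{Adaptation time and the asymptotic ranking}\label{ssec:time}

For a target $\varepsilon\in(0,1)$, the adaptation time and the adaptation rate of Mechanism $\mM$ are
\[
\tau^{\mM}\equiv\min\{t\ge0:\mathcal R_p(\bar f_t)\le\varepsilon\,\mathcal R_p(\bar f_0)\},
\qquad
\kappa^{\mM}\equiv-\lim_{t\to\infty}\frac1t\log\mathcal R_p(\bar f_t).
\]
Theorems 1--3 of \citet{LZ} give, with probability one,
\[
\kappa^{\mD}=2\Delta,\qquad\kappa^{\mL}=2\ell,\qquad\kappa^{\mA}=2\ell-2\E\log(1-\rho U_1^*)>\kappa^{\mL}.
\]
They also give, for each mechanism and each $q_0\in(0,1)$,
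\begin{equation}\label{eq:asym}
\lim_{\varepsilon\to0}\frac{\E\tau^{\mM}}{\log(1/\varepsilon)}=\frac1{\kappa^{\mM}}.
\end{equation}
Their ranking follows because $\kappa^{\mL}>\kappa^{\mD}$ exactly when $\lambda>1-e^{-\Delta}$.

\section{Learning versus Selection}\label{sec:selection}

Equation~\eqref{eq:asym} says nothing about a fixed target, and it cannot separate two mechanisms with equal rates. Our first theorem addresses both points.

\begin{theorem}[Comparison with selection at every target]\label{thm:selection}
Let $\mM\in\{\mL,\mA\}$.
\begin{enumerate}[label=(\roman*)]
\item If $q_0\le\frac12$, then $\E\tau^{\mM}<\E\tau^{\mD}$ for every $\varepsilon\in(0,1)$ if and only if $\kappa^{\mM}\ge\kappa^{\mD}$.
\item If $\kappa^{\mM}\ge2\kappa^{\mD}$, then $\E\tau^{\mM}<\E\tau^{\mD}$ for every $\varepsilon\in(0,1)$ and every $q_0\in(0,1)$.
\end{enumerate}
\end{theorem}

By part (i), when the adapted lineage starts as a minority, a mechanism that keeps pace with selection in the long run is strictly faster at all targets. For Mechanism $\mA$, only the combined rate of learning and search matters, so $\lambda$ may lie far below $1-e^{-\Delta}$. Part (ii) drops the restriction on $q_0$ at the cost of a factor of two.

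The proof separates near targets from distant ones. If the target is near, a single state $\alpha$ completes adaptation under $\mM$, while a state $\beta$ sets $\mM$ back less than it sets back $\mD$. If the target is distant, selection must first enlarge the adapted minority, and this delay exceeds what $\mM$ loses by overshooting.

\section{Search versus Learning}\label{sec:search}

Search always improves the behavior of the maladapted lineage, but it may leave that lineage with a larger share. Section~\ref{ssec:share} measures this effect, and Section~\ref{ssec:search} gives its consequences for adaptation time.

\subsection{The critical share}\label{ssec:share}

Define
\[
\Lambda\equiv\sum_{t\ge1}\frac{yr^t}{1-yr^t},\qquad
\Pi\equiv\prod_{t\ge0}(1-yr^t),\qquad
q_\infty\equiv\frac{q_0}{q_0+(1-q_0)\Pi}.
\]
Under Mechanism $\mL$, the share $q_t$ rises to $q_\infty$ if every state is $\alpha$. On that history, a marginal extra gain in the first generation lowers the log behavioral gap one for one. It also raises the limiting log share of the maladapted lineage at the rate $q_\infty\Lambda$. The first effect is at least as large as the second when $q_\infty\Lambda\le1$. Rearranging,
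\begin{equation}\label{eq:qbar}
q_\infty\Lambda\le1
\iff\Lambda\le1+\frac{1-q_0}{q_0}\,\Pi
\iff q_0\le\bar q\equiv\frac{\Pi}{\Pi+(\Lambda-1)^+}.
\end{equation}
We call $\bar q\in(0,1]$ the \emph{critical share}. It depends only on $y$ and $\lambda$, and it is nondecreasing in $\lambda$.

\subsection{Adaptation time}\label{ssec:search}

Although $\bar q$ was computed from a single history, it governs expected times as well.

\begin{theorem}[When search can cause delay]\label{thm:search}
Let $\lambda,q_0\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $q_0\le\bar q$, then $\tau^{\mA}\le\tau^{\mL}$ on every history, for all $\varepsilon$, $n$, and $\rho$.
\item If $q_0>\bar q$, there are arbitrarily small targets $\varepsilon$ with the following property. For some $\rho_\varepsilon>0$, every $\rho<\rho_\varepsilon$, and every $n\ge1$, we have $\tau^{\mA}\ge\tau^{\mL}$ on every history and $\E\tau^{\mA}>\E\tau^{\mL}$.
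\end{enumerate}
\end{theorem}

Part (i) uses nothing about search except that its gains are nonnegative. Part (ii) is consistent with the theorem of \citet{LZ}, which fixes $\rho$ before letting $\varepsilon\to0$. It shows that, above the critical share, their $\bar\varepsilon$ can neither be removed nor be chosen independently of $\rho$.

\section{Comparing the Three Mechanisms}\label{sec:three}

Section~\ref{ssec:main} states the main theorem, and Section~\ref{ssec:num} evaluates its conditions in an example.

\subsection{Exact conditions for the ranking}\label{ssec:main}

\begin{theorem}[Exact ranking of adaptation times]\label{thm:main}
Fix $p$, $\pold$, and any $\lambda,q_0\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item For any $n$ and $\rho$, the ranking $\E\tau^{\mA}<\E\tau^{\mL}<\E\tau^{\mD}$ holds for all sufficiently small $\varepsilon$ if and only if $\lambda\ge1-e^{-\Delta}$.
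\item The ranking $\E\tau^{\mA}\le\E\tau^{\mL}<\E\tau^{\mD}$ holds for all $\varepsilon\in(0,1)$, $n\ge1$, and $\rho\in(0,1]$ if and only if
\[
\lambda\ge1-e^{-\Delta}\qquad\text{and}\qquad q_0\le\bar q.
\]
\item The ranking $\tau^{\mA}\le\tau^{\mL}\le\tau^{\mD}$ holds on every history, for all $\varepsilon$, $n$, and $\rho$, if and only if $\lambda\ge y$.
\end{enumerate}
\end{theorem}

Part (i) adds the boundary case to the known ranking. There $\kappa^{\mL}=\kappa^{\mD}$, and the tie is broken by the selection that a learning population receives in its early generations.

Part (ii) is the principal statement. Below the critical share, covering every target requires no more learning than the asymptotic ranking does. Its first inequality cannot be made strict: at all but countably many targets, sufficiently weak search leaves the adaptation time unchanged.

Part (iii) has a simple reading. Since $\lambda\ge y$ means $\ell\ge\log(p/\pold)$, a guarantee on every history requires learning to match the best possible step of selection. A guarantee on average requires it to match only the mean step $\Delta$.

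If performance is measured by accumulated growth, no condition is needed. Let $N_t^{\mM}$ be the size of the population in generation $t$, starting from a common size.

\begin{proposition}[Ranking of population sizes]\label{prop:size}
For all parameter values and every $t\ge2$,
\[
\E\log N_t^{\mD}<\E\log N_t^{\mL}<\E\log N_t^{\mA}.
\]
\end{proposition}

\subsection{Numerical illustrations}\label{ssec:num}

The example of the Introduction has $\pold=0.4$ and $p=0.6$, so $y=1/3$ and $1-e^{-\Delta}\approx0.078$. Table~\ref{tab:q} gives the critical share for several values of $\lambda$.

\begin{table}[ht]
\centering
\caption{The critical share for $\pold=0.4$ and $p=0.6$ (rounded values).}\label{tab:q}
\begin{tabular}{lccccc}
\toprule
$\lambda$ & 0.10 & 0.15 & 0.20 & 0.25 & 0.30\\
\midrule
$\Lambda$ & 3.605 & 2.255 & 1.581 & 1.177 & 0.909\\
$\Pi$ & 0.0251 & 0.0852 & 0.157 & 0.226 & 0.288\\
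$\bar q$ & 0.0096 & 0.064 & 0.21 & 0.56 & 1\\
\bottomrule
\end{tabular}
\end{table}

The simulations of \citet{LZ} use $\lambda=0.10$ and $q_0=10^{-4}<\bar q$. The ranking in Theorem~\ref{thm:main}(ii) therefore holds there at every target and every level of search. With the same $\lambda$ and $q_0=0.01$, it fails for some $\varepsilon$ and $\rho$. With $\lambda=0.30$, it holds for every $q_0$.

\section{Implications for AI Safety}\label{sec:safety}

\citet{LZ} show that search can be harmful when the evaluator has the wrong objective. Theorem~\ref{thm:search} identifies a separate and milder effect that arises with a correct evaluator. A partly repaired lineage is removed more slowly, so the population can reach a target later even though every accepted modification is a true improvement. Evidence that each agent has improved is therefore not enough to certify the time at which a population meets a standard. In this model, the additional check is $q_0\le\bar q$. The delays that we construct occur at particular targets under weak search, and we do not claim that they are large.

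\section{Conclusion}\label{sec:conclusion}

We have found necessary and sufficient conditions for the three mechanisms to be ranked at strict targets, at all targets, and on all histories. Two pairwise questions remain open, both in the region $q_0>\bar q$ where the full ranking already fails. We do not know whether Theorem~\ref{thm:selection}(i) for Mechanism $\mL$ extends to all $q_0>\frac12$. Nor have we determined which fixed pairs $(n,\rho)$ make search at least as fast as learning at every target. The extension of Theorem~\ref{thm:selection}(i) for Mechanism $\mA$ to adapted majorities is also open.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{AI Use Disclosure}

This manuscript, including its proofs, was produced by an AI system. No proof relies on simulation, and the proofs have not been formally verified.

\section{Notation}\label{app:notation}

Let $k\equiv p/(1-p)$. We write $w\equiv1-q$, with matching subscripts and superscripts, and $z(q)\equiv\log(q/w)$. The relative gap $s_t\equiv1-f_t/p$ satisfies $s_0=y$ and $s_t=s_{t-1}e^{-\eta_t}$. Also $f_t=p(1-s_t)$ and $1-f_t=(1-p)(1+ks_t)$. For $s\in[0,1)$, define
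\begin{gather*}
u(s)\equiv-\log(1-s),\qquad d(s)\equiv\log(1+ks),\qquad\omega(s)\equiv d(s)/k,\\
R(s)\equiv\mathcal R_p\big(p(1-s)\big)=p\,u(s)-(1-p)\,d(s)=p\big(u(s)-\omega(s)\big).
\end{gather*}
The function $\omega$ is increasing and concave, with $\omega'\le1$ and $\omega(s)\le s\le u(s)$. We have $R(y)=\Delta$ and
\begin{equation}\label{eq:Rprime}
R'(s)=\frac{ks}{1+ks}\cdot\frac1{1-s},
\end{equation}
so $R$ is strictly increasing and convex.

From $(s,q)$, selection moves the share to one of
\begin{equation}\label{eq:step}
q^\alpha(s,q)=\frac q{1-ws},\qquad q^\beta(s,q)=\frac q{1+kws}.
\end{equation}
These moves change $z$ by $u(s)$ and $-d(s)$, respectively.

The population's regret is $R(w_ts_t)$. Let $w^*=1-q^*$ solve $R(w^*y)=\varepsilon R(w_0y)$. This defines an increasing bijection from $\varepsilon\in(0,1)$ to $w^*\in(0,w_0)$. For $0<s\le y$, define two distances to the target:
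\[
g(s,q)\equiv\log\frac{ws}{w^*y},\qquad
x(s,q)\equiv z(q^*)-z(q)+\log\frac sy=g(s,q)+\log\frac{q^*}q.
\]
The adaptation time is the first $t$ with $g(s_t,q_t)\le0$. Since $g>0$ forces $q<q^*$,
\begin{equation}\label{eq:gx}
g(s,q)>0\quad\Longrightarrow\quad x(s,q)>g(s,q).
\end{equation}

Let $h(q)$ be the expected time until $g\le0$ under Mechanism $\mD$, started from $(y,q)$. For $\mM\in\{\mL,\mA\}$, let $H(s,q)$ be the corresponding time from $(s,q)$. Let $\eta$ have the law of the gain in Equation~\eqref{eq:eta}, and put
\[
\mu\equiv\E\eta=\kappa^{\mM}/2,\qquad K(s,q)\equiv\E H(se^{-\eta},q).
\]
If $g(s,q)\le0$, then $H(s,q)=K(s,q)=0$. Otherwise,
\begin{equation}\label{eq:rec}
H(s,q)=1+pK(s,q^\alpha)+(1-p)K(s,q^\beta).
\end{equation}
By \emph{induction on the gap} we mean induction on the least integer $j\ge0$ with $s\le w^*ye^{j\ell}$. When $j=0$, we have $g<0$. When $j\ge1$, replacing $s$ by $se^{-\eta}$ lowers $j$, because $\eta\ge\ell$.

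\section{Lemmas and Proofs}\label{app:proofs}

\subsection{Lemmas}

\begin{lemma}[Selection]\label{lem:sel}
Let $q'$ be the share after one selection step from $(s,q)$.
\begin{enumerate}[label=(\alph*)]
\item $\E\log(q'/q)=R(ws)$ and $\E\log(w/w')=R(s)-R(ws)$.
\item $0\le\E q'-q\le w\,[R(s)-R(ws)]$.
\item $\log(w^\beta/w)\le k\,\omega(sq)\le d(s)$.
\item The function $h$ is nonincreasing, and $\Delta h(q)\ge z(q^*)-z(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first identity follows from Equation~\eqref{eq:step}. The second follows because the mean change in $z$ is $R(s)$.

(b) Equations~\eqref{eq:Rprime} and~\eqref{eq:step} give $\E q'-q=qwsR'(ws)$. Since $s-ws=qs$, convexity gives $qsR'(ws)\le R(s)-R(ws)$.

(c) We have $w^\beta/w=(1+ks)/(1+kws)\le1+kqs$.

(d) Under $\mD$, the process $z(q_t)$ is a random walk with bounded steps of mean $\Delta>0$, stopped when it first reaches or exceeds $z(q^*)$. A higher starting point stops it no later. The inequality is Wald's identity with the overshoot dropped, and it is trivial for $q\ge q^*$.
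\end{proof}

\begin{lemma}[Gains from learning and search]\label{lem:nbue}
Under $\mL$ and $\mA$, we have $\E(\eta-b)^+\le\mu\Pr(\eta>b)$ for all $b\ge0$, and $\E e^{-\eta}\le1/(1+\mu)$.
\end{lemma}

\begin{proof}
The first inequality is clear for the constant $\eta=\ell$. Under $\mA$, the variable $\eta-\ell$ has the log-concave density $n\rho^{-n}(1-e^{-v})^{n-1}e^{-v}$ on $(0,-\log(1-\rho))$. A log-concave density has a log-concave survival function \citep{BB}. Thus $S(v)\equiv\Pr(\eta>v)$ is log-concave with $S(0)=1$, which gives $S(b+v)\le S(b)S(v)$ for $b,v\ge0$. Integrating over $v$ proves the first inequality.

That inequality is equivalent to $\E\min\{\eta,b\}\ge\mu\Pr(\eta\le b)$. Multiplying by $e^{-b}$ and integrating over $b\ge0$ gives $1-\E e^{-\eta}\ge\mu\,\E e^{-\eta}$.
\end{proof}

The next lemma is the main estimate. In part (a), the cost of overshooting depends only on the current share, even though the share may later become much larger.

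\begin{lemma}[Remaining time]\label{lem:time}
Suppose that $g\equiv g(s,q)>0$.
\begin{enumerate}[label=(\alph*)]
\item Under $\mL$ and $\mA$,
\[
\mu K(s,q)\le g+\E\,\omega(se^{-\eta}q),\qquad \mu H(s,q)\le g+\mu+\omega(sq).
\]
\item Under $\mL$, we have $\ell H(s,q)\le g+\ell+B(s)$, where $B(s)\equiv\big(\omega(s)-(\ell-d(s))^+\big)^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the gap, for which the base case is vacuous. Write $g^\alpha\equiv g(s,q^\alpha)$ and $g^\beta\equiv g(s,q^\beta)$, so that $g^\alpha<g<g^\beta$.

(a) Since $g(se^{-\eta},q)=g-\eta$, the bound for $H$ at smaller gaps gives
\[
\mu K(s,q)\le\E\big[(g-\eta+\mu)\mathbf 1\{\eta<g\}\big]+\E\,\omega(se^{-\eta}q).
\]
The first term equals $g+\E(\eta-g)^+-\mu\Pr(\eta\ge g)$, which is at most $g$ by Lemma~\ref{lem:nbue}. This proves the bound for $K$ at the gap $s$, for every share. We now insert it into Equation~\eqref{eq:rec}.

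If $g^\alpha>0$, Lemma~\ref{lem:sel}(a) gives
\[
\mu H(s,q)\le\mu+g-[R(s)-R(ws)]+\E\,\omega(sq').
\]
By concavity, $\omega'\le1$, and Lemma~\ref{lem:sel}(b),
\[
\E\,\omega(sq')\le\omega(sq)+s(\E q'-q)\le\omega(sq)+R(s)-R(ws),
\]
and the bound follows. If $g^\alpha\le0$, then $K(s,q^\alpha)=0$. Using Lemma~\ref{lem:sel}(c), $q^\beta<q$, and $(1-p)(k+1)=1$,
\[
\mu H(s,q)\le\mu+(1-p)\big[g+k\,\omega(sq)+\omega(sq)\big]\le\mu+g+\omega(sq).
\]

(b) The function $B$ is nondecreasing. If $g^\beta\le\ell$, then $H(s,q)=1$. If $g^\alpha>\ell$, the induction hypothesis and Lemma~\ref{lem:sel}(a) give
\[
\ell H(s,q)\le\ell+pg^\alpha+(1-p)g^\beta+B(s)\le\ell+g+B(s).
\]
In the remaining case, $g^\alpha\le\ell<g^\beta\le g+d(s)$. Then $g>(\ell-d(s))^+$, so $\omega(s)\le g+B(s)$. Since $(1-p)d(s)=p\,\omega(s)$,
\[
\ell H(s,q)\le\ell+(1-p)\big[g+d(s)+B(s)\big]\le\ell+g+B(s).\qedhere
\]
\end{proof}

\begin{lemma}[Near targets]\label{lem:near}
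Suppose that either (a) $q\le\frac12$ and $q^*\le qe^{qy}$, or (b) $z(q^*)-z(q)\le y$. Then $g\big(s,q^\alpha(s,q)\big)\le0$ for every $s\in(0,y]$.
\end{lemma}

\begin{proof}
Write $s=ay$ with $a\in(0,1]$. Under (b), $x(s,q^\alpha)\le y-ay+\log a\le0$, and Equation~\eqref{eq:gx} gives the result.

Under (a), we must show that $q^*\le1-a+aq^\alpha$. Let $v\equiv qy\le\frac12$. Because $1\ge2q$ and $w\ge q$,
\[
1-a+aq^\alpha\ge q\,F(a),\qquad F(a)\equiv2(1-a)+\frac a{1-va}.
\]
It suffices to prove $F(a)\ge e^v$. The function $F$ is convex, with $F'(a)=(1-va)^{-2}-2$. Let $v_0\equiv1-2^{-1/2}$. If $v\le v_0$, then $F(a)\ge F(1)=1/(1-v)\ge e^v$. If $v_0\le v\le\frac12$, then $F(a)\ge F(v_0/v)=2-(3-2\sqrt2)/v$. This lower bound is concave in $v$. It is at least $e^v$ at $v=v_0$, by the previous case, and at $v=\frac12$, where $4\sqrt2-4>1.65>e^{1/2}$. Since $e^v$ is convex, the inequality holds between these points.
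\end{proof}

The last lemma is needed only when the adapted lineage starts as a majority.

\begin{lemma}[The first generations of learning]\label{lem:early}
Let $s_t=yr^t$.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda\ge\frac12$, then $B(s_2)\le R(s_1)$.
\item If $\lambda<\frac12$ and $\Lambda\le1+\Pi$, then
\begin{equation}\label{eq:early}
u(y)-u(s_1)+\lambda r^2\le2\ell
\qquad\text{and}\qquad
R(s_1)+R(s_2)\ge\Delta s_3/\ell.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $s\equiv s_2<\frac14$ and $v\equiv ks$. Then $s_1\ge2s$ and $\ell-d(s)\ge\log\frac2{1+v}$. If $v\le\frac12$, then $\ell-d(s)\ge\log\frac43>\frac14>\omega(s)$, so $B(s)=0$.

Let $v>\frac12$. From $u(2s)\ge2s+2s^2$, $ps=(1-p)v$, and $1/p=1+s/v$, we obtain
\[
R(2s)\ge(1-p)\big[2v+2vs-\log(1+2v)\big],\qquad
\omega(s)\le(1-p)\big[\log(1+v)+s\big].
\]
Hence $\omega(s)-R(2s)\le(1-p)\log[(1+v)(1+2v)e^{-2v}]$. Now use $e^{2v}\ge1+2v+2v^2+\frac43v^3$. For $v\ge1$ it gives $(1+v)(1+2v)\le e^{2v}$, and for $v<1$ it gives $(1+v)^2(1+2v)\le2e^{2v}$. In both cases $\omega(s)-R(2s)\le(\log\frac2{1+v})^+\le(\ell-d(s))^+$. Thus $B(s)\le R(2s)\le R(s_1)$.

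(b) \emph{Step 1: $y<8\lambda/5$.} Since $\Lambda-\Pi$ increases with $y$, it suffices to show that $\Lambda-1>\Pi$ at $y=8\lambda/5$. At that value, $\sum_{t\ge1}s_t=8r/5$. With $Q\equiv5-3r+8r^2$, the Cauchy--Schwarz inequality and $1-s_t\le e^{-s_t}$ give
\[
\Lambda\ge\frac{(\sum_{t\ge1}s_t)^2}{\sum_{t\ge1}s_t(1-s_t)}=\frac{8r(1+r)}Q,
\qquad
\Pi\le\frac{8r-3}5\,e^{-8r/5}.
\]
As $r>\frac12$, we have $\Lambda-1\ge(11r-5)/Q\ge(8r-3)/(2Q)$. It remains to check that $Qe^{-8r/5}<\frac52$. The derivative of the left side has the sign of $-55+104r-64r^2$, which is always negative. Its value at $r=\frac12$ is $5.5e^{-0.8}<2.48$.

\emph{Step 2: the first inequality.} By Step 1, $1-y>(8r-3)/5$. Therefore
\[
(1-y)(1-\lambda r^2)-r^2(1-yr)=\lambda\big[(1+r)(1-y)-r^2\big]>\frac\lambda5(3r^2+5r-3)>0.
\]
Taking logarithms gives $u(y)-u(s_1)-2\ell\le\log(1-\lambda r^2)\le-\lambda r^2$.

\emph{Step 3: the second inequality.} Let $P(s)\equiv u(s)-s$. The ratio $R'(s)/P'(s)=k/(1+ks)$ decreases, and $R(0)=P(0)=0$, so $R/P$ decreases. Hence $R(s)\ge\Delta P(s)/P(y)$ for $s\le y$. Moreover,
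\[
P(s_1)+P(s_2)\ge\frac{s_1^2}2+\frac{s_1^3}3+\frac{s_2^2}2=\frac{ys_3}2\Big(r+\frac1r+\frac{2y}3\Big).
\]
It is thus enough to prove that $\ell(r+1/r+2y/3)-2P(y)/y\ge0$. This expression increases with $\lambda$, so by Step 1 we may set $\lambda=5y/8$ and take $y\in(0,\frac45]$. It then becomes a power series $\psi(y)=\sum_{i\ge1}\psi_iy^i$, with $\psi_1=\frac14$ and
\[
\psi_i=\Big(\frac58\Big)^i\Big[\sum_{j=1}^i\frac1j+\frac1i+\frac1{15(i-1)}\Big]-\frac2{i+1}\qquad(i\ge2).
\]
Thus $\psi_2=\frac9{64}$, $\psi_3=\frac{19}{512}$, and $\psi_4=\frac{625}{4096}\cdot\frac{106}{45}-\frac25<0$. For $i\ge5$, the bracket is at most $(i+1)/2$ and $(i+1)^2(5/8)^i<4$, so $\psi_i<0$. It follows that $\psi(y)/y^3$ is decreasing. Finally,
\[
\psi\big(\tfrac45\big)=\tfrac{91}{30}\log2-\tfrac52\log5+2>0.07,
\]
so $\psi>0$ on $(0,\frac45]$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proofs for Section~\ref{sec:selection}}

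\begin{proof}[Proof of Theorem~\ref{thm:selection}]
Necessity in part (i) follows from Equation~\eqref{eq:asym}. For sufficiency, assume that $\mu\ge\Delta$ in part (i) and $\mu\ge2\Delta$ in part (ii). We first claim that
\begin{equation}\label{eq:claim}
K(s,q)<h(q)\qquad\text{for }0<s\le y\text{ and }q<q^*,
\end{equation}
where in part (i) we also require $q\le\frac12$.

We use induction on the gap. If $g(s,q)\le0$, which includes the base case, then $K(s,q)=0<h(q)$. Otherwise Lemma~\ref{lem:time}(a) gives
\[
\mu K(s,q)\le\log(w/w^*)+qy.
\]
In part (i), if $q^*>qe^{qy}$, the right side is less than $z(q^*)-z(q)$. In part (ii), if $z(q^*)-z(q)>y$, it is less than $2[z(q^*)-z(q)]$. In either case Lemma~\ref{lem:sel}(d) gives Equation~\eqref{eq:claim}.

In the remaining cases Lemma~\ref{lem:near} applies. For every possible value $s'=se^{-\eta}$,
\begin{align*}
H(s',q)&\le1+(1-p)K\big(s',q^\beta(s',q)\big)\\
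&<1+(1-p)\,h\big(q^\beta(s',q)\big)
\le1+(1-p)\,h\big(q^\beta(y,q)\big)\le h(q).
\end{align*}
The strict inequality is the induction hypothesis, which applies because $q^\beta<q$. The next inequality uses the monotonicity of $h$, and the last uses its one-step recursion. Averaging over $\eta$ proves Equation~\eqref{eq:claim}.

The share $q_1$ is the same under all mechanisms, so
\[
\E\tau^{\mM}=1+\E K(y,q_1),\qquad\E\tau^{\mD}=1+\E h(q_1).
\]
If $q_1\ge q^*$, then $K(y,q_1)=h(q_1)=0$. In state $\beta$, we have $q_1<q_0<q^*$. Equation~\eqref{eq:claim} therefore proves part (ii). It also proves part (i) when $q^\alpha(y,q_0)\ge q^*$.

Suppose finally that $q_0\le\frac12$ and $q^\alpha(y,q_0)<q^*$. Then $g(y,q_1)>0$ in both states, and $\log(q^*/q_0)>u(w_0y)$. By Lemma~\ref{lem:sel}(b),
\[
\E q_1\le q_0+w_0\Delta\le w_0(1+\mu).
\]
With $\eta$ independent of $q_1$, Lemma~\ref{lem:nbue} gives $\E[e^{-\eta}q_1]\le w_0$. Lemma~\ref{lem:time}(a) and Jensen's inequality now yield
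\[
\mu\,\E K(y,q_1)\le\E\log(w_1/w^*)+\omega(w_0y).
\]
On the other hand, Lemma~\ref{lem:sel}(a) and (d) give
\begin{align*}
\Delta\,\E h(q_1)&\ge\E\log(w_1/w^*)+\log(q^*/q_0)-R(w_0y)\\
&>\E\log(w_1/w^*)+u(w_0y)-R(w_0y).
\end{align*}
Since $R=p(u-\omega)\le u-\omega$ and $\mu\ge\Delta$, we conclude that $\E K(y,q_1)<\E h(q_1)$.
\end{proof}

\subsubsection{Proofs for Section~\ref{sec:search}}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Fix the states, and regard $g_t\equiv g(s_t,q_t)$ as a smooth function of $(\eta_1,\ldots,\eta_t)\in[\ell,\infty)^t$. We have $\partial s_i/\partial\eta_j=-s_i$ for $i\ge j$, and the derivative of $\log w$ with respect to $z$ is $-q$. Hence
\begin{equation}\label{eq:deriv}
\frac{\partial g_t}{\partial\eta_j}=-1+q_t\sum_{i=j}^{t-1}\gamma_i,
\qquad
\gamma_i\equiv\begin{cases}s_i/(1-s_i),&X_{i+1}=\alpha,\\-ks_i/(1+ks_i),&X_{i+1}=\beta.\end{cases}
\end{equation}

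(i) Throughout the domain, $s_i\le yr^i$. Therefore $z(q_t)\le z(q_0)-\log\Pi$, which means that $q_t\le q_\infty$, and the sum in Equation~\eqref{eq:deriv} is at most $\Lambda$. By Equation~\eqref{eq:qbar}, every partial derivative is nonpositive. Thus $g_t^{\mA}\le g_t^{\mL}$ for all $t$, and $\tau^{\mA}\le\tau^{\mL}$.

(ii) Suppose that the first $t$ states are $\alpha$, and let $c_j\ge-1$ be the derivative in Equation~\eqref{eq:deriv} at $(\ell,\ldots,\ell)$. As $t\to\infty$, $c_1\to q_\infty\Lambda-1>0$. Take any $t$ with $c_1>0$, and choose the target with $w^*=w_t^{\mL}r^t$, evaluated on these states. Such targets tend to zero as $t\to\infty$. On these states $g_i^{\mL}$ decreases strictly to $g_t^{\mL}=0$, so $\tau^{\mL}=t$.

On every history, $\tau^{\mL}\le T\equiv\lceil\ell^{-1}\log(1/w^*)\rceil$. There are finitely many state sequences of length at most $T$. As $\rho\to0$, we have $\eta_j\to\ell$ uniformly in $n$ and in the draws. For small $\rho$, therefore, $g_i^{\mL}>0$ implies $g_i^{\mA}>0$ for all $i\le T$. This gives $\tau^{\mA}\ge\tau^{\mL}$ on every history.

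When the first $t$ states are $\alpha$, Taylor's theorem gives
\[
g_t^{\mA}=\rho\sum_{j=1}^tc_jU_j^*+O(\rho^2),
\]
again uniformly in $n$ and in the draws. With positive probability these states occur, $U_1^*>\frac12$, and $U_j^*<c_1/(4t)$ for $2\le j\le t$. On this event $g_t^{\mA}\ge\rho c_1/4-O(\rho^2)>0$ for small $\rho$, so $\tau^{\mA}>t=\tau^{\mL}$. Hence $\E\tau^{\mA}>\E\tau^{\mL}$.
\end{proof}

If no state sequence has $g_i^{\mL}=0$ for any $i$, the same continuity argument gives $\tau^{\mA}=\tau^{\mL}$ for small $\rho$. This excludes only countably many targets, which justifies the remark after Theorem~\ref{thm:main}.

\subsubsection{Proofs for Section~\ref{sec:three}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run $\mL$ and $\mD$ on the same states. Let $s_t=yr^t$, let $H$ refer to $\mL$, and put
\[
H_t\equiv H(s_t,q_t^{\mL}),\quad h_t\equiv h(q_t^{\mD}),\quad
x_t^{\mL}\equiv x(s_t,q_t^{\mL}),\quad x_t^{\mD}\equiv x(y,q_t^{\mD}).
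\]
From generation $t$ to $t+1$, $x_t^{\mL}$ falls by $\ell+u(s_t)$ in state $\alpha$ and by $\ell-d(s_t)$ in state $\beta$. Its mean fall is $\ell+R(s_t)$. The \emph{lead} $\Gamma_t\equiv x_t^{\mD}-x_t^{\mL}$ satisfies $\Gamma_0=0$, $\Gamma_1=\ell$, and
\begin{equation}\label{eq:lead}
\Gamma_{t+1}-\Gamma_t=\begin{cases}\ell-u(y)+u(s_t),&X_{t+1}=\alpha,\\ \ell+d(y)-d(s_t)\ge\ell,&X_{t+1}=\beta.\end{cases}
\end{equation}
Let $B_t\equiv\min\{B(s_t),q_\infty s_t\}$. Equation~\eqref{eq:gx}, Lemma~\ref{lem:time}, and $q_t^{\mL}\le q_\infty$ give
\begin{equation}\label{eq:Hx}
H_t=0\ \text{ if }x_t^{\mL}\le0,\qquad\ell H_t<x_t^{\mL}+\ell+B_t\ \text{ if }x_t^{\mL}>0.
\end{equation}

The condition $\lambda\ge1-e^{-\Delta}$ means that $\ell\ge\Delta$. Under it, $x_t^{\mD}\le\Delta h_t\le\ell h_t$, and we have three rules.
\begin{enumerate}[label=(R\arabic*)]
\item If $x_t^{\mD}>0$ and $\Gamma_t\ge\ell+B_t$, then $H_t<h_t$. This follows from Equation~\eqref{eq:Hx}.
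\item If $x_t^{\mD}>0$, $H_{t+1}\le h_{t+1}$ after $\alpha$, and $H_{t+1}<h_{t+1}$ after $\beta$, then $H_t<h_t$. Indeed, given the first $t$ states, $H_t\le1+\E H_{t+1}$ and $h_t=1+\E h_{t+1}$.
\item Fix $X_1$ and $j\ge2$. If $x_j^{\mL}>0$ on every continuation, then
\[
\ell H_1<x_1^{\mD}+B_j-\sum_{t=1}^{j-1}R(s_t).
\]
To see this, apply Equation~\eqref{eq:Hx} to $H_1\le j-1+\E[H_j\mid X_1]$, and use $\E[x_j^{\mL}\mid X_1]=x_1^{\mD}-j\ell-\sum_{t=1}^{j-1}R(s_t)$.
\end{enumerate}
If $x_1^{\mD}\le0$, then $H_1=h_1=0$, and $x_1^{\mD}>0$ in state $\beta$. To prove $\E\tau^{\mL}<\E\tau^{\mD}$, it is therefore enough to show that
\begin{equation}\label{eq:goal}
H_1<h_1\qquad\text{whenever }x_1^{\mD}>0.
\end{equation}

(i) Equation~\eqref{eq:asym} gives necessity, and it gives $\E\tau^{\mA}<\E\tau^{\mL}$ for small $\varepsilon$. Let $\ell\ge\Delta$, and choose $j\ge2$ with $s_j\le R(s_1)$. As $\varepsilon\to0$, $z(q^*)\to\infty$, so eventually $x_j^{\mL}>0$ on every history. Since $B_j\le s_j$, (R3) then gives $\ell H_1<x_1^{\mD}\le\ell h_1$.

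(ii) Necessity follows from Equation~\eqref{eq:asym} and Theorem~\ref{thm:search}(ii). Assume now that $\ell\ge\Delta$ and $q_0\le\bar q$. Theorem~\ref{thm:search}(i) gives $\E\tau^{\mA}\le\E\tau^{\mL}$. If $q_0\le\frac12$, Theorem~\ref{thm:selection}(i) completes the proof.

Let $q_0>\frac12$. Equation~\eqref{eq:qbar} gives $\Lambda\le1+\Pi$. Since $\Lambda\ge s_1/\lambda$, it also gives $q_\infty s_1\le\lambda$. Hence $B_2\le\lambda r<\ell$ and $B_3\le\lambda r^2$. Fix $X_1$ with $x_1^{\mD}>0$. If $X_2=\beta$, then $x_2^{\mD}>0$ and $\Gamma_2\ge2\ell$, so (R1) gives $H_2<h_2$. We verify Equation~\eqref{eq:goal} in four exhaustive cases.

\emph{Case 1: $x_1^{\mL}\le\ell+u(s_1)$.} If $X_2=\alpha$, then $x_2^{\mL}\le0$ and $H_2=0$. Apply (R2).

\emph{Case 2: $\lambda\ge\frac12$ and $x_1^{\mL}>\ell+u(s_1)$.} Rule (R3) applies with $j=2$. Together with Lemma~\ref{lem:early}(a), it gives $\ell H_1<x_1^{\mD}\le\ell h_1$.

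\emph{Case 3: $\lambda<\frac12$ and $\ell+u(s_1)<x_1^{\mL}\le2\ell+u(s_1)+u(s_2)$.} Let $X_2=\alpha$. Then $x_2^{\mL}>0$, and Equations~\eqref{eq:early} and~\eqref{eq:lead} give
\[
\Gamma_2=2\ell-u(y)+u(s_1)\ge\lambda r^2\ge B_3.
\]
In particular, $x_2^{\mD}>0$. If $X_3=\alpha$, then $x_3^{\mL}\le0$ and $H_3=0$. If $X_3=\beta$, then $x_3^{\mD}>0$ and $\Gamma_3\ge\ell+B_3$, so $H_3<h_3$ by (R1). Apply (R2) at $t=2$ and then at $t=1$.

\emph{Case 4: $\lambda<\frac12$ and $x_1^{\mL}>2\ell+u(s_1)+u(s_2)$.} Rule (R3) applies with $j=3$, and $B_3\le s_3<x_1^{\mD}$. By Equation~\eqref{eq:early},
\[
\ell H_1<x_1^{\mD}+\Big(1-\frac\Delta\ell\Big)s_3
\le\Big(2-\frac\Delta\ell\Big)x_1^{\mD}
\le\frac\ell\Delta\,x_1^{\mD}\le\ell h_1.
\]

(iii) Let $\lambda\ge y$, so that $\ell\ge u(y)$. By Equation~\eqref{eq:lead}, $x_t^{\mL}\le x_t^{\mD}$ on every history. At $t=\tau^{\mD}$ we have $x_t^{\mD}\le0$, so Equation~\eqref{eq:gx} gives $\tau^{\mL}\le\tau^{\mD}$. Also
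\[
\Lambda\le\frac{s_1}{\lambda(1-s_1)}\le\frac r{1-\lambda r}\le1.
\]
Thus $\bar q=1$, and Theorem~\ref{thm:search}(i) gives $\tau^{\mA}\le\tau^{\mL}$.

Conversely, let $\ell<u(y)$. Since $w_t^{\mL}\ge1-q_\infty$, every history has
\[
\tau^{\mL}\ge\frac1\ell\log\frac{1-q_\infty}{w^*}.
\]
With positive probability, the states begin with a run of $\alpha$ long enough that
\[
\tau^{\mD}=\Big\lceil\frac{z(q^*)-z(q_0)}{u(y)}\Big\rceil<\frac{\log(1/w^*)-z(q_0)}{u(y)}+1.
\]
For small $w^*$, these two bounds give $\tau^{\mD}<\tau^{\mL}$ on that event.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Let $Y_i=-1$ if $X_i=\alpha$ and $Y_i=k$ if $X_i=\beta$, so that $\E Y_i=0$. Divide $N_t$ by the size of a wholly adapted population that starts at the same size and faces the same states. The ratio is
\[
V_t=q_0+w_0\prod_{i=0}^{t-1}(1+s_iY_{i+1}).
\]
Treat the gaps as fixed numbers, and condition on all states except $X_{i+1}$. Then $V_t=c+c's_iY_{i+1}$, where $c>c'>0$ do not depend on $s_i$. The conditional mean of $\log V_t$ is strictly concave in $s_i$ and has derivative zero at $s_i=0$. Hence $\E\log V_t$ is strictly decreasing in each $s_i\in(0,1)$. The gaps are independent of the states, $s_0$ is common to the mechanisms, and $s_i^{\mA}<s_i^{\mL}<s_i^{\mD}$ for $i\ge1$. The result follows.
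\end{proof}

\begin{thebibliography}{99}

\bibitem[Bagnoli and Bergstrom(2005)]{BB}
Bagnoli, M., and T. Bergstrom, 2005, Log-concave probability and its applications, \emph{Economic Theory} 26, 445--469.

\bibitem[Barlow and Proschan(1975)]{BP}
Barlow, R. E., and F. Proschan, 1975, \emph{Statistical Theory of Reliability and Life Testing} (Holt, Rinehart and Winston, New York).

\bibitem[Benito, Lutzeyer, and Doerr(2026)]{BLD}
Benito, I., J. F. Lutzeyer, and B. Doerr, 2026, A fresh look at Lamarckian evolution and the Baldwin effect, arXiv:2605.28703.

\bibitem[Brennan and Lo(2011)]{BL}
Brennan, T. J., and A. W. Lo, 2011, The origin of behavior, \emph{Quarterly Journal of Finance} 1, 55--108.

\bibitem[Harper(2009)]{Harper}
Harper, M., 2009, The replicator equation as an inference dynamic, arXiv:0911.1763.

\bibitem[Hinton and Nowlan(1987)]{HN}
Hinton, G. E., and S. J. Nowlan, 1987, How learning can guide evolution, \emph{Complex Systems} 1, 495--502.

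\bibitem[Kelly(1956)]{Kelly}
Kelly, J. L., 1956, A new interpretation of information rate, \emph{Bell System Technical Journal} 35, 917--926.

\bibitem[Klefsj\"o(1983)]{Klefsjo}
Klefsj\"o, B., 1983, A useful ageing property based on the Laplace transform, \emph{Journal of Applied Probability} 20, 615--626.

\bibitem[Lo and Zhao(2026)]{LZ}
Lo, A. W., and C. Zhao, 2026, Adapting the process of adaptation: Darwinian, Lamarckian, and agent-directed evolution in AI, arXiv:2611.07048.

\bibitem[Lorden(1970)]{Lorden}
Lorden, G., 1970, On excess over the boundary, \emph{Annals of Mathematical Statistics} 41, 520--527.

\bibitem[Mayley(1997)]{Mayley}
Mayley, G., 1997, Guiding or hiding: Explorations into the effects of learning on the rate of evolution, in \emph{Proceedings of the Fourth European Conference on Artificial Life} (MIT Press, Cambridge, MA).

\bibitem[Nakashima and Kobayashi(2021)]{NK}
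Nakashima, S., and T. J. Kobayashi, 2021, Acceleration of evolutionary processes by learning and extended Fisher's fundamental theorem, arXiv:2106.03667.

\bibitem[Paenke, Sendhoff, and Kawecki(2007)]{PSK}
Paenke, I., B. Sendhoff, and T. J. Kawecki, 2007, Influence of plasticity and learning on evolution under directional selection, \emph{American Naturalist} 170, E47--E58.

\bibitem[Shalizi(2009)]{Shalizi}
Shalizi, C. R., 2009, Dynamics of Bayesian updating with dependent data and misspecified models, \emph{Electronic Journal of Statistics} 3, 1039--1074.

\bibitem[Wald(1947)]{Wald}
Wald, A., 1947, \emph{Sequential Analysis} (Wiley, New York).

\end{thebibliography}

\end{document}
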